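# Optimal Latency in LLM Inference: Sharp Limits on Scheduling Beyond the Fluid Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requests that share a GPU slow one another, because the duration of an inference iteration grows with the Key-Value (KV) caches in the batch. Ao, Luo, Simchi-Levi and Wang modeled this effect and showed that steering the system toward a fluid equilibrium keeps latency bounded. We determine how far this equilibrium can be from optimal, comparing it with all schedules, including those that know future arrivals and output lengths. Let $\rho$ be the load and $u$ the memory utilization. In the limit of large batches and long outputs, no schedule improves on the equilibrium's mean latency, overall or for any large class of requests, by more than the factor
$$R(\rho,u)=\left[1-\rho^2+\frac{\rho^2}{1-u+\sqrt{u^2+(1-u)^2}}\right]^{-1}<2 .$$
This factor is sharp for all $\rho,u\in(0,1)$. For an output-length profile $Y$, the equilibrium is optimal under all prompt distributions if and only if $\mathbb E\sin(\omega Y)\ge0$ for every $\omega>0$. Every decreasing density satisfies this condition. For every workload, the token-weighted 99th percentile of per-token latency cannot be lowered by more than 1%. A policy with no tuning parameters attains the equilibrium latency on an infinite horizon, using $1+o(1)$ times the fluid memory.

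## 1 Introduction

A large language model (LLM) server keeps many conversations in progress on one GPU, and its users judge it by how soon their answers are complete. Each request passes through two phases:

- *Prefill.* The model reads the prompt and builds its KV cache.
- *Decode.* The model produces one token per iteration, reading the whole cache and extending it each time.

The scheduler decides which requests advance in each iteration. Ao et al. (2025) model an iteration as a fixed overhead $d_0$ plus a term proportional to the cache size of the batch. They identify a fluid equilibrium in which every request advances in every iteration. It occupies memory $M^*$, and its iterations last $\Delta^*=d_0/(1-\rho)$, where $\rho$ is the fraction of time spent on the cache-dependent term. Their WAIT and Nested WAIT policies keep the system near this equilibrium, and they achieve asymptotically optimal throughput with latency $O(1)$.

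All stable policies have the same throughput, so latency is what separates them. This leaves a basic question: *is the fluid equilibrium the right operating point for latency?*

Classical queueing theory suggests that it is not. The equilibrium slows every request by the factor $1/(1-\rho)$, just as processor sharing does. In an ordinary queue, serving short jobs first is optimal (Schrage, 1968), and a top-priority class escapes the other classes entirely. This intuition motivates schedulers that predict output lengths (Fu et al., 2024).

We show that the intuition fails for large batches. Completing the offered work leaves time for only one iteration per $\Delta^*$ time units on average, and every token needs an iteration. A scheduler can therefore gain on the equilibrium only by spacing iterations unevenly, to the extent that spare memory permits. We compute exactly how much this freedom can be worth.

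### 1.1 Summary of Contributions

- *A sharp limit on scheduling.* We prove a latency lower bound for all schedules, including offline ones, with an explicit error term (Theorem 3). It caps the gain over the equilibrium at $R(\rho,u)$, even when the schedule favors a single class. The bound is attained for every load, memory utilization and output-length profile (Theorem 8).

- *Exact optimal latency.* The equilibrium is asymptotically optimal when the output-length probabilities are nonincreasing, when there is a single request type, or when memory is $(1+o(1))M^*$. In these cases, perfect length predictions and knowledge of future arrivals have no first-order value. A Fourier criterion identifies exactly the output-length profiles for which optimality holds under all prompt distributions. High percentiles are nearly optimal for every workload (Proposition 4).

- *A matching policy.* The SIDE policy uses no arrival rates, length distributions or predictions. It attains the equilibrium latency with memory $(1+o(1))M^*$ (Theorem 6). By comparison, Nested WAIT is tuned to the arrival distribution and needs a safety buffer that grows with the horizon.

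### 1.2 Other Related Work

**Queueing Systems and Extremal Problems.** The identity $\Delta^*=d_0/(1-\rho)$ is the mean cycle time formula for polling systems (Takagi, 1986). Treating visits as a limited budget is also familiar from polling (Boxma et al., 1991). A polling customer needs one visit, whereas an LLM request needs many, and this is why uneven spacing can help. Inoue (2021) bounds the latency of greedy batching with affine service times for single-iteration requests.

Our bound leads to an energy minimization problem on the line. The extremal inequality behind the closed form of $R$ is due to Antoniuk and Reiher (2024). Using the sign of a Fourier transform to decide whether a uniform density minimizes an energy is a known principle in statistical physics (Likos et al., 2001). The special role of decreasing densities comes from Pólya's criterion. Our contribution is the tight reduction from scheduling to this energy problem.

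**LLM Inference.** Continuous batching was introduced by Yu et al. (2022). Nie et al. (2026) and Dong and Cao (2026) give stability conditions under a memory limit, and Ao et al. (2026) show how evictions destabilize greedy admission. Jaillet et al. (2025) and Feng et al. (2026) obtain competitive guarantees when all iterations take the same time. Li et al. (2026) prove that a $c\mu$ rule optimally clears fluid-scale backlogs. Time in service vanishes on their scale, while it is the dominant cost in ours.

For steady-state latency, Ni and Tripathi (2026) analyze a server that runs one request at a time, and Ramani and Tantawi (2026) give an approximate model of batching. The latency lower bounds of Ao et al. (2025) apply on or beyond the boundary of the stability region. We know of no earlier sharp bound inside it.

### 1.3 Notations

We write $x^+=\max\{x,0\}$, and logarithms are natural. For a bounded measurable periodic function $f$ on $\mathbb R$, $\langle f\rangle$ denotes its average over a period.

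## 2 Model

We use the model of Ao et al. (2025), evaluated over a long horizon.

### 2.1 Prompts and Inference Process

Requests of finitely many types arrive as independent Poisson processes with positive rates, whose sum is $\lambda$. A random request has prompt length $l$ and output length $l'$, which are positive integers with $l+l'\le B$. It needs one *step* at each of the stages $s=0,1,\dots,l'$, in order. Its *footprint* at stage $s$ is $l+s$, so its total footprint is
$$S=(l'+1)(l+l'/2)\le B^2 .$$

A *class* $\mathcal C$ is a nonempty set of types. Distinct types may have equal lengths, so a class can represent a service tier. Let $\lambda_{\mathcal C}$ be its arrival rate and $\mu_{\mathcal C}$ its mean output length. We omit the subscript for the class of all requests.

### 2.2 Batching, Iteration Time and Memory

The system starts empty. Iterations $k=0,1,\dots$ start at times $t_0<t_1<\cdots$ and do not overlap. Iteration $k$ performs one step for each request in a batch, which is chosen among the requests present at $t_k$. It lasts
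$$d_0+d_1M_k ,$$
where $d_0,d_1>0$ and $M_k$ is the sum of the footprints in the batch. Idling and empty batches are allowed.

In every iteration, the footprints of all resident requests, including paused ones, sum to at most the capacity $C\ge B$. An evicted request keeps its lengths and restarts from stage $0$. Our lower bounds use only $M_k\le C$, so they also hold if caches can be swapped out for free.

### 2.3 Objective and Policy Space

Let $Q_{\mathcal C}(t)$ count the unfinished requests of class $\mathcal C$ at time $t$. The mean latency of the class under a schedule $\pi$ is
$$\mathbf{Latency}^{\pi}_{\mathcal C}=\limsup_{T\to\infty}\frac1{\lambda_{\mathcal C}T}\int_0^TQ_{\mathcal C}(t)\,dt .$$

A *schedule* may depend on the entire input. An *online policy* sees only past arrivals and learns an output length when the request completes.

A schedule is *stable* if $Q(T)=o(T)$. Almost surely, every unstable schedule has infinite overall latency: if $Q(T)\ge\gamma T$ for a large $T$, the law of large numbers for arrivals forces $Q\ge\gamma T/2$ on a preceding interval of length $\Omega(T)$.

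## 3 Fluid Equilibrium and the Iteration Clock

Define
$$\rho=d_1\lambda\,\mathbb ES,\qquad \Delta^*=\frac{d_0}{1-\rho},\qquad M^*=\lambda\Delta^*\mathbb ES=\frac{\rho\Delta^*}{d_1},\qquad u=\frac{M^*}{C}.$$
We work in the fluid stability region, where $\rho<1$ and $u\le1$.

In equilibrium a request waits half an iteration on average and then takes $l'+1$ steps. Up to $\frac32\Delta^*$, the equilibrium latency of a class is therefore
$$\mathbf{Latency}^*_{\mathcal C}=\mu_{\mathcal C}\Delta^* .$$
We call $N_{\mathcal C}=\lambda_{\mathcal C}\mu_{\mathcal C}\Delta^*$ the *concurrency* of the class. It is roughly the number of its requests in an equilibrium batch.

### 3.1 The Iteration Budget

**Proposition 1.** *Almost surely, every stable schedule satisfies, as $K\to\infty$,*
$$\frac{t_{K+1}}{t_K}\to1,\qquad \liminf\frac{d_1\sum_{k<K}M_k}{t_K}\ge\rho,\qquad \liminf\frac{t_K}{K}\ge\Delta^* .$$

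The proofs of all propositions are in Appendix A. Proposition 1 says that no schedule runs iterations more often than the equilibrium does. Their placement can still matter, as the following fluid calculation illustrates.

**Example 1 (Bunching the load).** Suppose every output has a large length $n$, and nearly all the load comes from a few requests with very long prompts. Advance these requests only once in about $n$ iterations, and advance the others always. Each cycle lasts about $n\Delta^*$, and one slow iteration fills a fraction $\rho$ of it.

A short request that arrives during the slow iteration waits for half of it on average and then finishes during the fast ones. Any other short request needs a whole cycle. The mean latency is about
$$\big[\rho(1-\rho/2)+(1-\rho)\big]n\Delta^*=(1-\rho^2/2)\,n\Delta^* .$$
This beats the equilibrium, but it needs memory of order $nM^*$ and is tuned to one output length.

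### 3.2 The Energy of a Load Pattern

To account for limited memory and varied outputs, measure time in iterations. Let $f(x)\in[0,1]$ be the fraction of memory processed at position $x$ of this clock. Load at $x$ lengthens an iteration, during which more requests arrive. Load at $x+z$ delays those among them whose output is longer than $z$. For a bounded random variable $Y>0$, we therefore define
$$\mathcal E_Y(f)=\int_0^\infty\mathbb P(Y>z)\,\big\langle f(\cdot)f(\cdot+z)\big\rangle\,dz,\qquad e_Y(u)=\inf_f\frac{\mathcal E_Y(f)}{u^2\,\mathbb EY}.$$
The infimum is over measurable periodic $f:\mathbb R\to[0,1]$, of any period, with $\langle f\rangle=u$. The constant pattern shows that $e_Y(u)\le1$. Rescaling $Y$ does not change $e_Y$.

**Proposition 2.** *Let $\kappa(u)=1-u+\sqrt{u^2+(1-u)^2}$.*

*(a) We have $e_Y(u)\ge1/\kappa(u)$, with equality if $Y$ is constant.*

*(b) For $0<u<1$, we have $e_Y(u)=1$ if and only if*
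$$\mathbb E\sin(\omega Y)\ge0\quad\text{for all }\omega>0. \tag{1}$$
*Condition (1) holds if $Y$ has a nonincreasing density on $(0,\infty)$.*

Part (a) is a periodic form of the Antoniuk–Reiher inequality. We include a proof to keep the paper self-contained.

## 4 Scheduling with Known Output Lengths: The Latency Lower Bound

### 4.1 Main Theorem

For a class with $m_{\mathcal C}$ distinct output lengths, put
$$\delta_{\mathcal C}=\min\left\{\sqrt{\frac{2m_{\mathcal C}}{N_{\mathcal C}}},\ \ 3\left(\frac{1+\log B}{N_{\mathcal C}}\right)^{1/3}\right\}.$$

**Theorem 3.** *Let $\mathcal C$ be a class, and let $Y$ be the output length of a random request in it. Almost surely, every stable schedule $\pi$ satisfies*
$$\mathbf{Latency}^\pi_{\mathcal C}\ \ge\ \big(1-\rho^2+\rho^2e_Y(u)-\delta_{\mathcal C}\big)\,\mathbf{Latency}^*_{\mathcal C}\ \ge\ \Big(\frac1{R(\rho,u)}-\delta_{\mathcal C}\Big)\mathbf{Latency}^*_{\mathcal C}. \tag{2}$$
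*If $\mathbb P(Y=1)\ge\mathbb P(Y=2)\ge\cdots$, then*
$$\mathbf{Latency}^\pi_{\mathcal C}\ \ge\ (1-\delta_{\mathcal C})\,\mathbf{Latency}^*_{\mathcal C}-\tfrac12\Delta^* . \tag{3}$$

Prompt lengths are arbitrary and may be correlated with output lengths. Since (2) holds class by class, it also limits priority service. A tier whose concurrency is large compared with $\log B$ suffers at least about half of the slowdown $1/(1-\rho)$, however little of the load it creates.

One difficulty in the proof is that an offline schedule can adapt its clock to every fluctuation of the input. We control all clocks at once by a few suprema of Poisson processes that do not depend on the schedule. What remains is a quadratic form in the gaps between iterations, which Proposition 1 and the memory limit reduce to $e_Y(u)$. Appendix B gives the details.

### 4.2 Tail Latency and Common Prompts

The gain in Example 1 goes to requests that arrive at a favorable moment. Under any schedule, only a limited share of the traffic can do so. Call a request *$y$-fast* if its latency is at most $y\,l'\Delta^*$.

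**Proposition 4.** *Fix a class $\mathcal C$ and $y\in(0,1]$. Almost surely, under every stable schedule, the $y$-fast requests account for a long-run fraction of at most*
$$y+\frac1{2(1-\rho)\sqrt{N_{\mathcal C}}}$$
*of the output tokens of the class.*

When the second term is small, a per-token latency target that is met for 99% of the tokens must be at least $(0.99-o(1))\Delta^*$.

Theorem 3 is weakest when outputs have similar lengths. If prompts also have equal lengths, a different argument gives a bound with no error term.

**Proposition 5.** *Suppose all prompts have length $l$. Let $Y_1,Y_2$ be independent with $\mathbb P(Y_i=n)=(n+1)\mathbb P(l'=n)/(\mu+1)$. Almost surely, every stable schedule satisfies*
$$\mathbf{Latency}^\pi\ \ge\ (\mu+1)\Delta^*\left(1-\rho+\rho\,\frac{2l+\mathbb E\min\{Y_1,Y_2\}}{2l+\mathbb EY_1}\right).$$
*In particular, with a single type, $\mathbf{Latency}^\pi\ge(l'+1)\Delta^*$.*

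## 5 Scheduling with Unknown Output Lengths: The SIDE Algorithm

### 5.1 Algorithm Overview

Greedy batching can fail because evicted requests return and cause further evictions (Ao et al., 2025, 2026). SIDE (*Serve Immediately, Detour Evictions*) removes this feedback with an overflow queue. It reserves room for one request and reruns evicted requests there, one at a time.

> **Algorithm 1 (SIDE).** Start at time $0$, and repeat without idling:
>
> 1. Remove completed requests, and put all new arrivals in the *main lane*.
> 2. While the footprint of the main lane exceeds $C-B$, evict its newest request and append it to the *side lane*.
> 3. Run one iteration on the whole main lane and the first request of the side lane, if any. The batch may be empty.

Only the first request of the side lane holds a cache. The memory constraint is therefore respected, and no request is evicted twice.

### 5.2 Asymptotic Guarantees

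The following parameter compares one request with the equilibrium batch:
$$\varepsilon=\frac1{1-\rho}\sqrt{\frac{20B\log C}{M^*}} .$$

**Theorem 6.** *Suppose $\varepsilon\le1/4$ and $C\ge(1+10\varepsilon)M^*$. Almost surely, SIDE is stable and every class satisfies*
$$\mathbf{Latency}^{\rm SIDE}_{\mathcal C}\le(1+5\varepsilon)(\mu_{\mathcal C}+2)\Delta^*+\frac1{\lambda_{\mathcal C}C^2}.$$
*Requests with latency above $(1+5\varepsilon)(l'+2)\Delta^*$ account for a long-run fraction of at most $C^{-2}$ of all output tokens.*

The proof, in Appendix C, shows that iteration lengths contract toward $\Delta^*$ from any state. Evictions are then rare and are dominated by a sequence with finite-range dependence.

**Corollary 7.** *Consider systems with $\varepsilon\to0$, $\mu\to\infty$ and $C\ge(1+10\varepsilon)M^*$. The mean latency of SIDE is at most $R(\rho,u)+o(1)$ times the offline optimum. Both equal $(1+o(1))\mu\Delta^*$ in each of the following cases:*

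1. *the output-length probabilities are nonincreasing;*
2. *there is a single type;*
3. *$u\to1$.*

*Proof.* Since $\mathbb ES\le2B\mu$, we have $N\ge M^*/(2B)$, so $N\to\infty$ and $\delta\le3\varepsilon^{2/3}\to0$. Theorem 6 gives latency at most $(1+o(1))\mu\Delta^*$. Compare it with (2). For the three cases, use respectively (3), Proposition 5, and $R(\rho,u)\le\kappa(u)\to1$. ∎

### 5.3 Sharpness: Striped SIDE

To attain the lower bound, we impose a near-optimal load pattern on the iteration clock. *Striped SIDE* advances short-prompt requests in every iteration and long-prompt requests only where the pattern equals one.

**Theorem 8.** *Fix $\rho,u\in(0,1)$, a bounded random variable $Y>0$, and $\xi>0$. There is a system with these values of $\rho$ and $u$ such that:*

- *output lengths are distributed as $\lceil nY\rceil$ for some integer $n$, independently of prompt lengths;*
- *$\max\{\varepsilon,\delta,1/\mu\}\le\xi$;*
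- *a randomized online policy $\pi$ satisfies, almost surely,*
$$\mathbf{Latency}^\pi\le\big(1-\rho^2+\rho^2e_Y(u)+\xi\big)\,\mathbf{Latency}^* .$$

The proof is in Appendix D. Because $\lceil nY\rceil\ge nY$, we have $e_{\lceil nY\rceil}(u)\ge(n\mathbb EY/\mu)\,e_Y(u)$, so Theorems 3 and 8 match. In the limit, the smallest ratio of optimal latency to equilibrium latency, over all prompt distributions, is exactly
$$1-\rho^2+\rho^2e_Y(u).$$
For constant $Y$ this is $1/R(\rho,u)$. It equals one precisely when (1) holds.

## 6 Numerical Illustration

The table lists $R(\rho,u)$, the largest limiting speedup that any scheduler can obtain over the equilibrium.

| | $u=0.9$ | $u=0.75$ | $u=0.5$ | $u=0.25$ | $u\to0$ |
|---|---|---|---|---|---|
| $\rho=0.5$ | 1.001 | 1.010 | 1.045 | 1.096 | 1.143 |
| $\rho=0.8$ | 1.004 | 1.026 | 1.123 | 1.290 | 1.471 |
| $\rho\to1$ | 1.006 | 1.041 | 1.207 | 1.541 | 2 |

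The value of spare memory vanishes quadratically as $u\to1$. These are large-batch limits: our bounds $\delta$ and $\varepsilon$ are not optimized, and they need not be small for a few hundred heterogeneous requests.

Proposition 5 applies at any size. For the two-type workload of Ao et al. (2025), with prompt length 512 and output length 20 or 50 in proportion $7:3$, it gives $\mathbf{Latency}^\pi\ge0.992\,(\mu+1)\Delta^*$ for every schedule.

## 7 Conclusion and Future Directions

Under stationary traffic with large batches and long outputs, the fluid equilibrium is latency-optimal for a broad family of workloads and within the sharp factor $R(\rho,u)$ for all others. A simple online policy attains it. Within this model, larger gains from prioritization require overload, memory very close to $M^*$, or a class with few concurrent requests.

Three problems remain. When (1) fails, we determine the worst case over prompt distributions, but not the optimum for each particular one. We do not treat demand that changes within the lifetime of a request. Finally, several GPUs provide several iteration clocks, and separating requests among them may allow gains that one clock rules out.

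## Appendix A. Proofs of Propositions

When convenient, we extend the input to negative times by fictitious Poisson arrivals. The lower bounds use only laws of large numbers and ergodic averages of the input. Their exceptional null sets therefore do not depend on the schedule.

### A.1 Proof of Proposition 1

All requests that arrive in $(t_K,t_{K+1}]$ are unfinished at $t_{K+1}$. There are $\lambda(t_{K+1}-t_K)+o(t_{K+1})$ of them, so stability gives the first claim.

The requests that arrive by $t_K$ have total footprint $\lambda t_K\mathbb ES+o(t_K)$. The unfinished ones account for at most $B^2Q(t_K)=o(t_K)$ of it, which gives the second claim. The third follows from $t_K\ge d_0K+d_1\sum_{k<K}M_k$. ∎

### A.2 Proof of Proposition 2

**Part (b).** If $f$ has period $P$, mean $u$ and Fourier coefficients $\hat f_j$, then Parseval's identity gives
$$\mathcal E_Y(f)=u^2\,\mathbb EY+2\sum_{j\ge1}|\hat f_j|^2\,\frac{\mathbb E\sin(\omega_jY)}{\omega_j},\qquad\omega_j=\frac{2\pi j}{P}.$$
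Thus (1) implies $e_Y(u)=1$. If (1) fails at $\omega$, then $f(x)=u+\min\{u,1-u\}\cos\omega x$ shows that $e_Y(u)<1$.

A nonincreasing density is a mixture of uniform densities on intervals $(0,z)$. For each of these, $\mathbb E\sin(\omega Y)=(1-\cos\omega z)/(\omega z)\ge0$.

**Part (a).** The case $u=1$ is immediate, so let $u<1$.

*Step 1: Reduction to indicators.* Cut a period into $n$ equal cells. In each cell, replace $f$ by the indicator of an initial subinterval with the same integral, and call the result $g$. We have $\mathcal E_Y(f)=\langle f\phi_f\rangle$, where $\phi_f(x)=\mathbb E\int_x^{x+Y}f$. The function $\phi_f$ is 1-Lipschitz and $|\phi_f-\phi_g|\le2P/n$, so
$$|\mathcal E_Y(f)-\mathcal E_Y(g)|\le3P/n. \tag{4}$$
We may therefore assume that $f$ alternates between finitely many *full* runs ($f=1$) and *empty* runs ($f=0$) per period. By conditioning on $Y$ and rescaling, it suffices to treat $Y=1$.

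Let $a$ and $b$ be the total lengths of the full and empty runs in a period. Put
$$\Gamma(z)=\int_0^{a+b}f(x)f(x+z)\,dx,\qquad E=\int_0^1\Gamma(z)\,dz .$$
We claim that for all $c,s\in(0,1)$ with $c^2+s^2=1$,
$$\Phi:=E+b-ca-sb\ge0. \tag{5}$$
Taking $(c,s)$ proportional to $(a,b)$ and dividing by $a+b$ then gives
$$\mathcal E_1(f)\ge\sqrt{u^2+(1-u)^2}-(1-u)=u^2/\kappa(u).$$
The pattern $1-f$ has energy $E+b-a$ per period. Hence $\Phi$ is unchanged if we exchange full with empty runs and $c$ with $s$.

*Step 2: First-order conditions.* Fix $c,s$, and regard $\Phi$ as a function of $2n$ nonnegative run lengths. It is continuous, with value $0$ at the origin because $0\le E\le a$. A full run of length $z$ contributes at least $z-\frac12$ to $E$, so $\Phi\ge(1-c)a+(1-s)b-n/2$. The minimum is therefore attained.

Suppose that it is negative. Then $a,b>0$ at a minimizer, since $\Phi\ge0$ when $a=0$ or $b=0$. After deleting runs of length zero and merging their neighbors, all runs have positive length. Define
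$$\alpha(y)=f(y)f(y+1),\qquad\beta(y)=(1-f(y))(1-f(y+1)),$$
$$p(x)=\int_{x-1}^x\alpha,\qquad q(x)=\int_{x-1}^x\beta .$$

Lengthen an empty run containing $x$, simultaneously in every period. Two full points move apart at a rate equal to the number of periodic translates of $x$ between them. The derivative of $E$ is thus
$$-\int_0^{a+b}\alpha(y)\,\#\{\text{translates of }x\text{ in }(y,y+1)\}\,dy=-p(x).$$
Minimality, continuity and the symmetry of $\Phi$ give
$$p=1-s\ \text{ on closed empty runs},\qquad q=1-c\ \text{ on closed full runs}. \tag{6}$$

Dilating the pattern by $t$ changes $E$ to $t^2\int_0^{1/t}\Gamma$. Minimality at $t=1$ gives $2E-\Gamma(1)=ca-(1-s)b$. Consequently,
$$2\Phi=\Gamma(1)-ca+(1-s)b,\qquad\text{where }\Gamma(1)=\int_0^{a+b}p. \tag{7}$$

*Step 3: The integral of $p$ over a full run.* Translate the run to $[0,z]$. The function $\beta$ vanishes on $[-1,z-1]$, while $q(0)=1-c>0$. Hence $z<1$ and $\int_{z-1}^0\beta=1-c$.

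Let $m_0=\int_{z-1}^0\alpha$. Since $\alpha+\beta\le1$, we get $z+m_0\le c$. Since $p(0)=p(z)=1-s$, the integrals of $\alpha$ over $[-1,z-1]$ and over $[0,z]$ both equal $m_1=1-s-m_0$. In particular $0\le m_1\le z$. For $x\in[0,z]$,
$$p(x)\ge(m_1-x)^++m_0+(m_1-z+x)^+ .$$
Integration and the Cauchy–Schwarz inequality give
$$\int_0^zp\ \ge\ m_1^2+zm_0\ \ge\ z\,\frac{(m_1+m_0)^2}{z+m_0}\ \ge\ z\,\frac{(1-s)^2}{c}.$$
Together with (6) and (7), this yields
$$2\Phi\ge2(1-s)b+a\,\frac{(1-s)^2-c^2}{c}=\frac{2(1-s)}c\,(cb-sa).$$
By symmetry, $2\Phi\ge\frac{2(1-c)}s(sa-cb)$ as well. One of these two bounds is nonnegative. This contradiction proves (5).

*Step 4: Equality.* Take $(c,s)$ proportional to $(u,1-u)$, and alternate full runs of length $c$ with empty runs of length $s$. Then $E=c^2/2+(1-s)^2/2=1-s$, so $\Phi=0$. ∎

### A.3 Proof of Proposition 4

Write $N=N_{\mathcal C}$. Let $G(t)$ count the class requests, including fictitious ones, whose arrival time $a$ satisfies $a\le t\le a+yl'\Delta^*$. This process is stationary and ergodic, and $G(t)$ is Poisson with mean $yN$.

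A $y$-fast request in batch $k$ is counted by $G(t)$ throughout $[t_k,t_k+d_0]$. The number of such requests in the batch is therefore at most
$$yN+\frac1{d_0}\int_{t_k}^{t_k+d_0}(G(t)-yN)^+dt .$$
Fast requests that arrive by $T$ finish by $T+B\Delta^*$. By Proposition 1, at most $(1+o(1))T/\Delta^*$ iterations start by then. The integration intervals are disjoint, and $\mathbb E(G(t)-yN)^+\le\frac12\sqrt N$. These requests thus have at most
$$\left(\frac{yN}{\Delta^*}+\frac{\sqrt N}{2d_0}+o(1)\right)T$$
output tokens. Divide by the class total, which is $(1+o(1))NT/\Delta^*$. ∎

### A.4 Proof of Proposition 5

Consider the requests completed by $t_K$, and count only the steps of their final, successful passes. Let $c_{ij}$ be the number of iterations in which both $i$ and $j$ take such a step. The latency of $i$ is at least $d_0(l_i'+1)$ plus $d_1$ times the footprint of all steps executed in iterations within its lifetime.

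Let $i\ne j$, let $c=c_{ij}\ge1$, and suppose that $i$ finishes no later than $j$. The last $c$ steps of $i$ occur no earlier than the first shared iteration, so they lie within the lifetime of $j$. Their footprint is $c(l+l_i')-\binom c2$. The $c$ shared steps of $j$ lie within the lifetime of $i$, and their footprint is at least $cl+\binom c2$. Together these contribute at least $c\,(2l+\min\{l_i',l_j'\})$.

Let $v_i$ be the indicator of $[0,2l+l_i']$ in $L^2(\mathbb R)$, so that $v_i\cdot v_j=2l+\min\{l_i',l_j'\}$. The request's own steps have footprint $\frac12c_{ii}\,v_i\cdot v_i$. Let $I_k$ be the set of requests with a counted step in iteration $k$. The total latency is at least
$$d_0\sum_i(l_i'+1)+\frac{d_1}2\sum_{k<K}\Big\|\sum_{i\in I_k}v_i\Big\|^2\ \ge\ d_0\sum_i(l_i'+1)+\frac{d_1}{2K}\Big\|\sum_i(l_i'+1)v_i\Big\|^2 .$$
Divide by $\lambda t_K$. Stability, the law of large numbers and Proposition 1 give
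$$\mathbf{Latency}^\pi\ge d_0(\mu+1)+\frac{d_1}2\lambda\Delta^*(\mu+1)^2\big(2l+\mathbb E\min\{Y_1,Y_2\}\big).$$
It remains to substitute $d_0=(1-\rho)\Delta^*$ and $\rho=\frac{d_1}2\lambda(\mu+1)(2l+\mathbb EY_1)$. ∎

## Appendix B. Proof of Theorem 3

Fix a stable schedule. Define its *iteration clock* $X:[t_0,\infty)\to[0,\infty)$ by $X(t_k)=k$ and linear interpolation. For $x\in[k,k+1)$, put $\tau(x)=t_{k+1}-t_k$ and $f(x)=M_k/C$. Then $0\le f\le1$ and $\tau\ge d_0+d_1Cf$.

**Lemma 9.** *For a random variable $V\in(0,B]$, let*
$$I_K(V)=\int_{t_0}^{t_K}\int_{t_0}^t\mathbb P\big(V>X(t)-X(a)\big)\,da\,dt ,$$
*where the probability is over $V$ only. Then*
$$\liminf_{K\to\infty}\frac{I_K(V)}{t_K}\ge\Delta^*\,\mathbb EV\,\big(1-\rho^2+\rho^2e_V(u)\big).$$

*Proof.* A change of variables gives
$$I_K(V)=\iint_{0<y<x<K}\mathbb P(V>x-y)\,\tau(x)\tau(y)\,dy\,dx .$$
From $\tau-d_0\ge d_1Cf\ge0$ we obtain
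$$\tau(x)\tau(y)\ge d_0\big(\tau(x)+\tau(y)\big)-d_0^2+(d_1C)^2f(x)f(y). \tag{8}$$
Since $V\le B$, the terms of (8) containing $d_0$ contribute at least
$$\mathbb EV\big[2d_0(t_{K-B}-t_B)-d_0^2K\big]=\mathbb EV\big[2d_0t_K-d_0^2K\big]-o(t_K),$$
by Proposition 1.

For the last term, let $f_K$ have period $K+B$, equal $f$ on $[0,K)$, and vanish on $[K,K+B)$. That term contributes exactly $(d_1C)^2(K+B)\,\mathcal E_V(f_K)$. Put $u_K=\langle f_K\rangle$. Proposition 1 gives $\liminf u_K\ge\rho\Delta^*/(d_1C)=u$. Moreover,
$$\mathcal E_V(f_K)\ge\mathbb EV\big[u_K^2e_V(u)-2(u-u_K)^+\big].$$
If $u_K\ge u$, this follows by applying the definition of $e_V$ to $(u/u_K)f_K$. If $u_K<u$, apply it to $f_K+\frac{u-u_K}{1-u_K}(1-f_K)$, whose energy exceeds that of $f_K$ by at most $2(u-u_K)\mathbb EV$.

Now $d_1C(K+B)u_K=d_1\sum_{k<K}M_k\ge(\rho-o(1))t_K$, and $K\le t_K/d_0$. With $\bar\tau=t_K/K$, we conclude that
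$$\frac{I_K(V)}{t_K}\ge\mathbb EV\left[2d_0-\frac{d_0^2}{\bar\tau}+(1-o(1))\rho^2e_V(u)\,\bar\tau\right]-o(1).$$
The bracket increases with $\bar\tau$, and $\liminf\bar\tau\ge\Delta^*$. Finally, $2d_0-d_0^2/\Delta^*=(1-\rho^2)\Delta^*$. ∎

**Uniform control of the arrivals.** Fix $\eta\in(0,1)$. Round each output length in the class down to an integer power of $e^\eta$. This leaves $J\le1+\eta^{-1}\log B$ values $h_1,\dots,h_J$. The requests with rounded length $h_j$ form a Poisson process $P_j$, of rate $\nu_j$ say. Define
$$Z_j(t)=\sup_{r\ge0}\big\{(1-\eta)\nu_jr-P_j(t-r,t]\big\}.$$

Because $1-e^{-2\eta}\ge2\eta(1-\eta)$, the exponential of $2\eta$ times the expression in braces is a supermartingale in $r$. The maximal inequality gives $\mathbb P(Z_j(t)>z)\le e^{-2\eta z}$. By the ergodic theorem, the time average of $Z_j$ is almost surely at most $1/(2\eta)$. These processes do not depend on the schedule.

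**Counting unfinished requests.** A request that arrives at $a>t_0$ takes its first step in an iteration with index at least $X(a)$. Its last step has index at least $X(a)+l'$. It is therefore unfinished whenever $0\le X(t)-X(a)<l'$.

For each $j$, the times $a\in(t_0,t]$ with $X(t)-X(a)<h_j$ form an interval $(t-r_j,t]$. Hence
$$Q_{\mathcal C}(t)\ge\sum_jP_j(t-r_j,t]\ge(1-\eta)\sum_j\nu_jr_j-\sum_jZ_j(t).$$
Rounding loses at most a factor $e^{-\eta}$, so
$$\sum_j\nu_jr_j\ge\lambda_{\mathcal C}\int_{t_0}^t\mathbb P\big(e^{-\eta}Y>X(t)-X(a)\big)\,da .$$
Integrate over $t\le t_K$ and apply Lemma 9 with $V=e^{-\eta}Y$, for which $e_V=e_Y$. With $\theta=1-\rho^2+\rho^2e_Y(u)\le1$, this gives
$$\frac{\mathbf{Latency}^\pi_{\mathcal C}}{\mu_{\mathcal C}\Delta^*}\ \ge\ (1-\eta)e^{-\eta}\theta-\frac J{2\eta N_{\mathcal C}}\ \ge\ \theta-2\eta-\frac{1+\log B}{2\eta^2N_{\mathcal C}} .$$

The choice $\eta=((1+\log B)/N_{\mathcal C})^{1/3}$ gives the second expression in $\delta_{\mathcal C}$. Without rounding, the same argument has error at most $\eta+m_{\mathcal C}/(2\eta N_{\mathcal C})$, and $\eta=\sqrt{m_{\mathcal C}/(2N_{\mathcal C})}$ gives the first expression. If either choice has $\eta\ge1$, the corresponding bound is trivial. This proves the first inequality in (2), and Proposition 2(a) gives the second.

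**Nonincreasing probabilities.** Let $U$ be uniform on $(0,1)$ and independent of $Y$. Then $Y-U$ has a nonincreasing density. By Proposition 2, every admissible $f$ satisfies
$$\mathcal E_Y(f)\ge\mathcal E_{Y-U}(f)\ge u^2\big(\mu_{\mathcal C}-\tfrac12\big).$$
Thus $e_Y(u)\ge1-1/(2\mu_{\mathcal C})$, and (3) follows from (2). ∎

## Appendix C. Proof of Theorem 6

We first bound the backlog of the side lane.

**Lemma 10.** *Let $W_0,W_1,\dots$ be nonnegative integer random variables that are i.i.d. along each residue class modulo $D$. Suppose $\mathbb EW_k^2\le\beta\le\frac12$. If $Z_{-1}=0$ and $Z_k\le(Z_{k-1}-1)^++W_k$, then almost surely*
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}Z_k\le D\beta .$$

*Proof.* Consider a slower server that, in iteration $k$, serves only work that arrived in iterations congruent to $k$ modulo $D$. By induction, its total backlog is at least $Z_k$.

The backlog of one residue class, observed just after its arrivals, follows the recursion $Z\mapsto(Z-1)^++W$ with i.i.d. input. It does not increase between these observations. By the Pollaczek–Khinchine formula, its long-run mean at these observations is
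$$\mathbb EW+\frac{\mathbb E[W(W-1)]}{2(1-\mathbb EW)}\le\mathbb EW^2\le\beta ,$$
where we used $\mathbb EW\le\mathbb EW^2\le\frac12$. Sum over the $D$ residue classes. ∎

**Coupling.** Put $\eta=(1-\rho)\varepsilon$, so that $\eta^2M^*=20B\log C$. The hypotheses imply
$$B\le\eta M^*,\qquad(1-\rho)M^*\ge1,\qquad C\ge400 .$$

Let $(\Pi_k)_{k\in\mathbb Z}$ be independent copies of the marked arrival process on $(0,\infty)$. The length $\tau_k$ of iteration $k$ is determined when it starts. By the strong Markov property, we may take the arrivals during that iteration to be the points of $\Pi_k$ in $(0,\tau_k]$. Define
$$V_k(y)=\sum_{s=0}^{B-1}\ \sum_{\substack{(a,l,l')\in\Pi_{k-1-s}\\ a\le y\Delta^*}}(l+s)\,\mathbf 1\{s\le l'\}.$$
This variable is compound Poisson, with mean $yM^*$ and jumps at most $B$. Chernoff's bound with parameter $\eta/B$, together with $e^\eta-1\le\eta+\eta^2$, shows that the event
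$$V_k(y)\le\big((1+\eta)y+\eta\big)M^* \tag{9}$$
fails with probability at most $e^{-\eta^2M^*/B}=C^{-20}$.

Let $U_k$ be the footprint of the main lane just before the eviction step of iteration $k$. If each of the preceding $B$ iterations lasted at most $y\Delta^*$, then $U_k\le V_k(y)$. In addition, $\tau_k\le d_0+d_1(U_k+B)$.

**Contraction.** Set
$$y_0=C/M^*,\qquad y_{r+1}=1-\rho+\rho\big((1+\eta)y_r+2\eta\big).$$
Every iteration lasts at most $d_0+d_1C\le y_0\Delta^*$. The recursion has slope at most $1-\frac34(1-\rho)$, and its fixed point is
$$\frac{1+2\rho\varepsilon}{1-\rho\varepsilon}\le1+4\varepsilon\le y_0 .$$
The sequence $y_r$ therefore decreases. For $r^*=\lceil\frac{4\log C}{3(1-\rho)}\rceil$, we have
$$y_{r^*}\le1+4\varepsilon+1/M^*\le1+5\varepsilon,\qquad(r^*+1)B\le\frac{20B\log C}{1-\rho}=\eta\varepsilon M^*\le\frac C{16}.$$

Call an integer $k$ *regular* if (9) holds for each of $y_0,\dots,y_{r^*}$. For $r\le r^*$, if all of $k-rB,\dots,k$ are regular, then
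$$U_k\le V_k(y_r)\quad\text{and}\quad\tau_k\le y_{r+1}\Delta^* .$$
To see this, use induction on $r$. The first inequality always holds for $r=0$. For $r\ge1$ it follows from the induction hypothesis applied to the preceding $B$ iterations. In both cases the second inequality follows from the first, (9), and $B\le\eta M^*$.

Call $k$ *calm* if all of $k-r^*B,\dots,k$ are regular. A union bound over at most $C^2$ events gives $\mathbb P(k\text{ is not calm})\le C^{-18}$. A calm iteration lasts at most $(1+5\varepsilon)\Delta^*$. It has no eviction, because
$$U_k+B\le\big((1+\eta)(1+5\varepsilon)+2\eta\big)M^*\le(1+10\varepsilon)M^*\le C .$$

**Iterations that are not calm.** Put
$$A_k=\mathbf 1\{k\text{ is not calm}\}\,\big(V_k(y_0)+|\Pi_k\cap(0,y_0\Delta^*]|\big).$$
If $k$ is not calm, $A_k$ bounds the number of requests that are in the main lane before its eviction step or arrive during it.

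The sum in parentheses is compound Poisson, with mean at most $2C$ and jumps at most $C$. Its $j$th cumulant is at most $(2C)^j$, so its fourth moment is at most $15(2C)^4$. By the Cauchy–Schwarz inequality,
$$\mathbb EA_k\le\mathbb EA_k^2\le16C^{-7}.$$

The sequence $A_k$ is stationary, and $A_k$ depends only on $\Pi_{k-(r^*+1)B},\dots,\Pi_k$. Iteration $k$ sends at most $W_k=BA_k$ steps of work to the side lane. Apply Lemma 10 with $D=(r^*+1)B+1\le C$ and $\beta=16C^{-5}$. Averaged over iterations, the side lane holds at most $16C^{-4}$ requests.

**Latency.** Outside the side lane, a request is present in at most $l'+2$ iterations, counting the one in which it arrives. The calm ones contribute at most $(1+5\varepsilon)(l'+2)\Delta^*$ to its latency.

All its remaining time is spent in the side lane or is counted by some $A_k$. Iteration lengths lie between $d_0$ and $y_0\Delta^*$, and the ratio of these bounds is $C/((1-\rho)M^*)\le C$. The remaining time thus adds at most
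$$C\,(16C^{-4}+16C^{-7})\le C^{-2}$$
to the time-average number of requests. Dividing by $\lambda_{\mathcal C}$ proves the mean latency bound, and finite latency implies stability.

A request that exceeds $(1+5\varepsilon)(l'+2)\Delta^*$ must be counted by some $A_k$. Such requests carry at most $16BC^{-7}/d_0$ tokens per unit time. The total token rate is at least
$$\lambda=\frac{(1-\rho)M^*}{d_0\,\mathbb ES}\ge\frac1{d_0B^2}.$$
Their share is therefore at most $16B^3C^{-7}\le C^{-2}$. ∎

## Appendix D. Proof of Theorem 8

We choose a pattern, an integer $n$, a prompt length $H$ and a capacity $C$, in this order.

**The pattern.** Start from a near-minimizer in the definition of $e_Y(u)$, and apply (4). Then perturb the period and the endpoints of the runs, on which the energy depends continuously. We obtain a periodic indicator $g$ with rational period and finitely many runs per period, all with rational endpoints. Its mean $u'$ exceeds $u$, and both $u'-u$ and $|\mathcal E_Y(g)-u^2e_Y(u)\mathbb EY|$ can be made as small as we wish.

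Since $u'>u$, every sufficiently small $\gamma>0$ satisfies
$$(1-\rho)u+\rho(u'+\gamma)<(1-\gamma)u'. \tag{10}$$
Define
$$h=1-\rho+\frac\rho u\big(\gamma+(1-\gamma)g\big)\le\frac1u .$$
For constants $a,b$ we have $\mathcal E_Y(a+bg)=(a^2+2abu')\mathbb EY+b^2\mathcal E_Y(g)$. We can therefore choose $g$, and then $\gamma$, so that (10) holds and
$$\frac{\mathcal E_Y(h)}{\langle h\rangle}\le\Big(1-\rho^2+\rho^2e_Y(u)+\frac\xi4\Big)\mathbb EY. \tag{11}$$

**The system.** Let $n$ be a large multiple of all denominators in the description of $g$, and let outputs have length $\lceil nY\rceil$. Independently of its output, a prompt is *long*, of length $H$, with probability $H^{-1/2}$. Otherwise it is *short*, of length $1$. Let $B$ be the largest possible value of $l+l'$. For a large capacity $C$, set
$$d_0=1,\qquad\Delta^*=\frac1{1-\rho},\qquad d_1=\frac{\rho\Delta^*}{uC},\qquad\lambda=\frac{uC}{\Delta^*\mathbb ES}.$$
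This system has load $\rho$ and $M^*=uC$.

**The policy.** Call iteration $k$ *open* if $g=1$ on $(k/n,(k+1)/n)$. Fix the start times in advance by $t_0=0$ and
$$t_{k+1}-t_k=\Delta^*h\Big(\frac{k+1/2}n\Big)=\begin{cases}d_0+d_1C,&k\text{ open},\\ d_0+\gamma d_1C,&\text{otherwise.}\end{cases}$$
This timetable is periodic and does not depend on $H$ or $C$. Striped SIDE uses three lanes:

- Short requests enter the main lane in the first iteration after they arrive. This lane has memory limit $\gamma C/2$ and runs in every iteration.
- Each long request enters a second lane in an independent, uniformly chosen open iteration of the next period. This lane has limit $(1-\gamma)C$, counting paused requests, and runs only in open iterations.
- Before each iteration, both limits are enforced by eviction to the side lane. The side lane runs one request in every iteration and needs memory at most $B$, which is at most $\gamma C/2$ for large $C$.

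The memory constraint holds, and every batch finishes by the next start time.

**Evictions are negligible.** Consider the footprints that the first two lanes would have without evictions, with the input and timetable extended to negative times. They dominate the actual footprints and are compound Poisson with jumps at most $B$.

For the main lane, the mean is at most
$$\frac{\lambda\Delta^*}u\,\mathbb E[S;\,l=1]=C\,\frac{\mathbb E[S;\,l=1]}{\mathbb ES}=C\cdot O(H^{-1/2}).$$
This is below $\gamma C/4$ when $H$ is large.

The numbers entering the second lane in the open iterations are independent Poisson variables with common mean $\lambda\Delta^*\langle h\rangle/u'$. Its footprint in an open iteration thus has mean $uC\langle h\rangle/u'$. By (10), this is a fixed fraction, less than one, of its limit. In any other iteration, the footprint of this lane is at most its footprint in the next open iteration, and we use that as the bound.

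Let $W_k$ be $B$ times the sum of the two footprint bounds if either bound exceeds its limit, and let $W_k=0$ otherwise. Then $W_k$ bounds the work sent to the side lane. It depends on a bounded number of periods of input, so it is i.i.d. along residue classes modulo some $D$ that does not depend on $C$. Chernoff's bound and the Cauchy–Schwarz inequality give $\sup_k\mathbb EW_k^2\to0$ as $C\to\infty$. By Lemma 10, the contribution of the side lane to mean latency tends to zero.

**Latency.** Outside the side lane, a long request spends a time bounded independently of $H$ and $C$. Long requests therefore contribute $O(H^{-1/2})$ to the mean.

A short request that arrives at position $x$ of the iteration clock leaves the main lane by position $x+nY+3$. This takes time at most
$$\Delta^*\int_x^{x+nY}h(z/n)\,dz+\frac{3\Delta^*}u .$$
Within a period, arrival positions have density proportional to $h(x/n)$ and are independent of $Y$. By the law of large numbers over periods, the average of this bound is
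$$n\Delta^*\frac{\mathcal E_Y(h)}{\langle h\rangle}+\frac{3\Delta^*}u .$$

Divide by $\mu\Delta^*\ge n\Delta^*\mathbb EY$ and use (11). Three terms remain: $3/(u\mu)$, the long requests, and the side lane. They are each at most $\xi/4$ once $n$, then $H$, then $C$ are large enough. Finally, $\mu\to\infty$ as $n\to\infty$, and $\varepsilon,\delta\to0$ as $C\to\infty$. ∎
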